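# Sufficiency Is Almost Free When Information Is Not: Utility Maximization with Sequential Information Acquisition

Claude

*Autonomous unpublished manuscript*

## Abstract

Sufficiency requires binary decisions to have the same positive predictive value (PPV) and false omission rate (FOR) in all groups. When it is imposed on fixed risk scores, it can be expensive, and a utility maximizer typically meets it by passing over better candidates for worse ones from the same group. We study a decision maker who also chooses, step by step and at a cost, what to learn about each individual. Both conclusions change.

Suppose that each piece of information moves the log-odds by at most $\delta$, that the best available price of information varies by at most a factor $e^\varepsilon$, and that all groups are worth examining. We prove that exact sufficiency costs $O(\delta^2+\varepsilon^2)$, uniformly in the base rates, the number of groups, and the dependence among features. Both orders are tight. For weak pass/fail tests, the cost is at most about a quarter of one test per person. For repeatable tests with continuous results, it is exponentially small.

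We also show that a fairness criterion has vanishing cost in this regime exactly when it is implied by sufficiency. Finally, for any data distribution and any positive information costs, optimal sufficient policies that beat the constant decisions respect the order of the acquired scores within every group.

## 1 Introduction

Algorithmic systems help to decide who receives a loan, a job, or a treatment. Their fairness is commonly assessed by independence, separation, or sufficiency. These criteria generally conflict when base rates differ [8, 14]. A policymaker who picks one therefore needs to know what it costs and how a rational decision maker will respond to it.

Baumann, Hannák, and Heitz [3] answered these questions for sufficiency when risk scores are given. A common threshold does not generally equalize PPV and FOR. To restore equality, the decision maker must typically select some individuals over more promising members of their own group. Later work confirmed and extended this finding [4, 10, 22, 23].

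In many applications, however, scores are not given. A physician orders another test, and a bank requests another document, until the case is clear enough. A fairness constraint then also affects what the decision maker learns. This paper determines the price of sufficiency when both choices are optimized. Our contributions are:

- We show that any positive price of information forces optimal policies to use threshold rules, under every constraint on confusion matrices. Under sufficiency, within-group unfairness disappears whenever the policy beats the constant decisions (Theorem 2).
- We prove that the price of *exact* sufficiency is of second order, both in the size of a piece of information and in the variation of its price (Theorem 6). This is our main result. It needs no independence or stationarity assumption, and both orders are tight (Proposition 10).
- We characterize the criteria whose price vanishes as information becomes fine-grained and uniformly priced. They are sufficiency and its relaxations. Statistical parity and error rate parity keep a positive price (Theorem 8).
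- For repeatable tests with continuous results, we show that the *unconstrained* optimum is already sufficient up to an exponentially small error (Theorem 9).

Section 2 reviews earlier work. Section 3 contains the model and the results, Section 4 gives lower bounds and a numerical example, and Section 5 concludes.

## 2 Related Work

### 2.1 Optimal Decisions from Fixed Scores

Group-specific thresholds are optimal under statistical parity and under parity of the true positive rate (TPR) or false positive rate (FPR) [9, 11]. For PPV parity, [3] and [23] show that the optimum may exclude the best members of a group. For sufficiency, [3] describes the attainable PPV–FOR pairs for continuous scores, and Benger and Ligett [4] solve the problem for discrete scores. Favier and Calders [10] and Wilms and Heitz [22] find within-group unfairness for wider classes of objectives.

Canetti et al. [5] obtain parity by allowing deferrals. Liu, Simchowitz, and Hardt [15] show that unconstrained learning favors group calibration of *scores*, a property that does not pass to binary *decisions*. In all these works, the information about each individual is fixed. In ours it is chosen, and everyone receives a decision.

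### 2.2 Information Acquisition and Fairness

The closest fairness papers are by Noriega-Campero et al. [17] and Bakker et al. [2]. They use information budgets and confidence thresholds to balance errors, and they demonstrate the benefits on data. The idea of replacing randomized decisions by adaptive data collection is theirs. We ask how close exact fairness can come to the best of *all* acquisition policies, and which criteria can come close.

Our analysis builds on sequential testing [1, 19, 20], where optimal stopping boundaries for the posterior do not depend on the prior. In the Brownian model [16, 18], the posterior hits these boundaries exactly. The same invariance is known in rational inattention as *locally invariant posteriors* [6, 7]. Equal predictive values in these idealized models are an immediate consequence, which we do not claim as new. Discrete observations overshoot the boundaries, and dependent features or varying prices make the boundaries depend on the history. Our main theorem bounds the price of exact sufficiency in the presence of both effects.

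## 3 Optimal Policies under Fairness Constraints

We first state the problem and settle the question of within-group fairness. We then derive a benchmark without fairness constraints and use it to price sufficiency and the other criteria.

### 3.1 Problem Statement and Notations

An individual has an unknown label $Y\in\{0,1\}$ and a known group $A$. There are finitely many groups, with shares $w_a>0$ and base rates $\pi_a\in(0,1)$. We write $\mathbb E_a$ for expectation within group $a$.

As in [3], choosing $D=1$ instead of $D=0$ gains $\alpha$ if $Y=1$ and $\beta$ if $Y=0$. We assume $\alpha>0>\beta$ and rescale the gain to $Y-\tau$, where $\tau=-\beta/(\alpha-\beta)\in(0,1)$.

The decision maker can buy *items*, such as features or test results, from a countable list. Their joint distribution with $Y$ is arbitrary and may depend on the group. Item $e$ has a price $c_e\ge c_{\min}>0$, which may also depend on the group.

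A *policy* buys items one at a time, stops, and decides. It may use the group, earlier observations, and independent randomness. Its total payment $C$ must have finite expectation. After $n$ purchases, the payment is $C_n$ and the *score* $p_n$ is the conditional probability of $Y=1$. We write $p$ for the final score. The utility is

$$
U=\sum_a w_aU_a,\qquad U_a=\mathbb E_a[D(p-\tau)-C].
$$

The model of [3] corresponds to a single item, the whole file, offered at price zero.

A group's *confusion matrix* is its joint distribution of $(D,Y)$. A policy is *sufficient* if $Y$ and $A$ are independent given $D$. That is, $PPV_a=\mathbb E_a[p\mid D=1]$ and $FOR_a=\mathbb E_a[p\mid D=0]$ do not depend on $a$ wherever they are defined. The *price* of a criterion is the supremum of $U$ over all policies minus its supremum over the policies that satisfy the criterion.

### 3.2 Within-Group Fairness

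We use the notion of [3], allowing randomization among equal scores.

**Definition 1 (Within-group fairness).** A policy applies a *lower-bound threshold* $t$ in a group if, almost surely, $D=1$ when $p>t$ and $D=0$ when $p<t$. An *upper-bound threshold* reverses these decisions. A policy is *within-group fair* if it applies a lower-bound threshold in every group.

**Theorem 2.** *Impose any constraint on the groups' confusion matrices. Every optimal policy applies a lower-bound threshold in each group with $\operatorname{Cov}_a(D,Y)\ge0$, and an upper-bound threshold in each other group. In particular, an optimal sufficient policy that beats both constant decisions is within-group fair.*

*Proof.* Fix a group. Let $\mu=\mathbb E_a[D]$ and $s=\operatorname{Cov}_a(D,Y)=\mathbb E_a[D(p-\pi_a)]$. The cases $\mu\in\{0,1\}$ are trivial.

Suppose $s\ge0$. Let $D'$ apply a lower-bound threshold $t$ to the same final scores, with the same selection rate $\mu$. Its covariance with $Y$ is $s+m$, where

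$$
m=\mathbb E_a[(D'-D)(p-t)].
$$

The integrand is nonnegative, so $m>0$ unless $D$ also applies the threshold $t$. If $m>0$, then $p$ is not constant, and hence $\mathbb E_a[C]>0$.

In that case, change the policy as follows. With probability $s/(s+m)$, buy information as before and use $D'$. Otherwise, buy nothing and select with probability $\mu$. The selection rate and covariance are unchanged, and so is the confusion matrix. Since $s+m\le1/4$, the expected payment falls by at least $4m\,\mathbb E_a[C]$. This contradicts optimality. The case $s<0$ is symmetric.

Finally, $U\le\operatorname{Cov}(D,Y)+\mathbb E[D](\mathbb E[Y]-\tau)$. A policy that beats both constant decisions thus has positive pooled covariance, so $PPV>FOR$. Under sufficiency, a group with selection rate $\mu_a$ has covariance $\mu_a(1-\mu_a)(PPV-FOR)\ge0$. ∎

Mixing with an uninformed decision is familiar from [4, 11]. Here it saves money, because a policy that scrambles its scores has paid for information that it does not use. The proof also covers approximate optima: within $\xi$ of the constrained supremum, the group-specific values of $m$ satisfy $\sum_aw_am_a\mathbb E_a[C]\le\xi/4$.

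### 3.3 Optimal Policies without Fairness Constraints

With fixed scores, the unconstrained optimum is sufficient only for exceptional utility functions. The following statement formalizes an observation that [3] makes on data.

**Proposition 3.** *Suppose that two groups have different base rates and fixed scores with positive densities on $[0,1]$. There is no open interval of values $\tau$ on which the rule $D=\mathbf 1[p>\tau]$ is always sufficient.*

*Proof.* Let $V_a(\tau)=\mathbb E_a(p-\tau)_+$ and $R_a(\tau)=\mathbb E_a(\tau-p)_+$. Then $PPV_a-\tau=-V_a/V_a'$ and $\tau-FOR_a=R_a/R_a'$. Sufficiency on an interval gives $V_1=kV_0$ and $R_1=k'R_0$ there, for constants $k,k'$. Both $V_a''$ and $R_a''$ equal the score density almost everywhere, so $k=k'$. Subtracting gives $\pi_1-\tau=k(\pi_0-\tau)$ on the interval, which forces $\pi_0=\pi_1$. ∎

To describe gradual learning, define

$$
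\ell(p)=\log\frac p{1-p},\qquad \varphi(p)=(2p-1)\ell(p).
$$

Then $\varphi'=2\ell+2\sinh\ell$ and $\varphi''(p)=p^{-2}(1-p)^{-2}\ge16$. If buying item $e$ after a history $h$ moves the score from $p$ to $p'$, its *information content* is

$$
I(e\mid h)=\mathbb E[\varphi(p')\mid h]-\varphi(p)
=p\,\mathrm{KL}(P_1\|P_0)+(1-p)\,\mathrm{KL}(P_0\|P_1).
$$

Here $P_y$ is the distribution of the item given $h$ and $Y=y$, and KL is the Kullback–Leibler divergence. The equality holds because $\ell(p')-\ell(p)$ is the item's log-likelihood ratio.

Let $T_q$ be the tangent to $\varphi$ at $q$, and let $B(p,q)=\varphi(p)-T_q(p)\ge0$. Direct calculation gives

$$
B(p,q)=p(e^{-x}-1+x)+(1-p)(e^x-1-x),\qquad x=\ell(p)-\ell(q).\tag{1}
$$

**Lemma 4.** *For every $\tau\in(0,1)$ and $\kappa>0$, there is a unique pair $0<q_0<q_1<1$ with*

$$
\kappa\,[T_{q_1}(p)-T_{q_0}(p)]=p-\tau\quad\text{for all }p.\tag{2}
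$$

*It is smooth in $\kappa$, satisfies $q_0<\tau<q_1$, and every pair arises from some $(\tau,\kappa)$. If $q_d^-$ and $q_d^+$ belong to $\kappa_-\le\kappa_+$ and the same $\tau$, then*

$$
\Gamma:=\kappa_-\max_{d\in\{0,1\}}B(q_d^+,q_d^-)\le2\varepsilon^2,
\qquad \varepsilon:=\log(\kappa_+/\kappa_-).
$$

The proof is in Appendix A. We call $q_0,q_1$ the *standards of proof*. They are the classical stopping boundaries of the Brownian problem in which one unit of information costs $\kappa$ [18]. With $\Phi_\kappa(p)=\kappa B(p,q_0)$, Equation 2 becomes

$$
d\,(p-\tau)=\Phi_\kappa(p)-\kappa B(p,q_d),\qquad d\in\{0,1\}.\tag{3}
$$

We now assume that the following hold in every group and after every history:

- **(A1) Small steps.** No item changes $\ell(p)$ by more than $\delta$.
- **(A2) Lowest price.** Every item satisfies $c_e\ge\kappa_-I(e\mid h)$.
- **(A3) Available information.** If $q_0^+<p<q_1^+$, some item satisfies $c_e\le\kappa_+I(e\mid h)$.

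The items may be dependent, may differ between groups, and may show diminishing returns within these limits. Nothing needs to be learnable once the score leaves $(q_0^+,q_1^+)$.

Write $\Phi_\pm=\Phi_{\kappa_\pm}$. The score is a martingale, and $\Phi_-$ differs from $\kappa_-\varphi$ by an affine function. By (A2), $\Phi_-(p_n)-C_n$ is therefore a supermartingale. It is bounded below by the integrable variable $-C$, so optional stopping applies. With Equation 3, every policy satisfies

$$
U_a\le\Phi_-(\pi_a)-\kappa_-\,\mathbb E_a[B(p,q_D^-)].\tag{4}
$$

Our running example is a *pass/fail test* of price $c$ that equals $Y$ with probability $e^\delta/(1+e^\delta)$, independently over repetitions given $Y$. It satisfies the assumptions with $\kappa_-=\kappa_+=c/(\delta\tanh(\delta/2))$.

### 3.4 The Price of Sufficiency

We proceed in two steps. First, we show that the stopping rule alone can set PPV and FOR to prescribed values, with final scores concentrated around them. Second, we compare this stopping rule with an arbitrary policy along the same sequence of observations.

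**Lemma 5.** *Assume (A1), and let $0<q_0<\pi_a<q_1<1$ and $r>\delta$. Fix any purchasing rule under which the score almost surely leaves $(q_0,q_1)$. One can stop no later than this exit and decide so that both decisions have positive probability and, for $d\in\{0,1\}$,*

$$
\mathbb E_a[p\mid D=d]=q_d,\qquad \mathbb E_a[B(p,q_d)\mid D=d]\le r^2/8.
$$

*Moreover, $|\ell(p)-\ell(q_D)|\le r$ almost surely.*

The proof is in Appendix B. For independent and identically distributed observations, sequential tests with prescribed error probabilities were studied by Wijsman [21].

**Theorem 6.** *Assume (A1)–(A3), and suppose that all base rates lie in $(q_0^+,q_1^+)$. For any number and sizes of groups, the price of exact sufficiency is at most*

$$
\frac{(\kappa_-+\kappa_+)\delta^2}{8}+\Gamma\ \le\ \frac{\kappa_+\delta^2}{4}+2\varepsilon^2.
$$

*If $\kappa_-=\kappa_+=\kappa$, it is at most $\kappa\delta^2/8$.*

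*These bounds hold already for the policies with $PPV_a=q_1^+$ and $FOR_a=q_0^+$ in all groups. If $|\ell(q_d^+)-\ell(\tau)|>\delta$ for both $d$, these policies can also be required to use the single threshold $D=\mathbf 1[p>\tau]$.*

*Proof.* Fix a group, a number $r>\delta$, and an arbitrary reference policy with stopping time $\sigma^*$, decision $D^*$, and utility $U_a^*$.

*Construction.* Make the purchases of the reference policy until $\sigma^*$. If the score has not yet left $(q_0^+,q_1^+)$, continue with items supplied by (A3) until it does. During this continuation, $\Phi_+(p_n)-C_n$ is a submartingale, and $\Phi_+(p_n)$ is bounded by (A1). The additional payment thus has finite expectation. Since prices are at least $c_{\min}$, the exit occurs almost surely.

Apply Lemma 5 to this purchasing rule with the targets $q_0^+,q_1^+$. This gives a policy with stopping time $\sigma$, decision $D$, and utility $U_a$. Doing the same in every group yields exact sufficiency. It remains to compare utilities. Write $X^*=D^*(p_{\sigma^*}-\tau)-C_{\sigma^*}$ and $X=D(p_\sigma-\tau)-C_\sigma$.

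*The sufficient policy stops first.* Let $E=\{\sigma\le\sigma^*\}$. By Equation 3, $X^*\le\Phi_-(p_{\sigma^*})-C_{\sigma^*}$. Optional stopping of the supermartingale between $\sigma$ and $\sigma^*$ gives

$$
\mathbb E_a[X^*\mathbf 1_E]
\le\mathbb E_a[(\Phi_-(p_\sigma)-C_\sigma)\mathbf 1_E]
=\mathbb E_a[(X+\kappa_-B(p_\sigma,q_D^-))\mathbf 1_E].
$$

*The reference policy stops first.* Equation 3 also gives $X^*\le\Phi_+(p_{\sigma^*})-C_{\sigma^*}$. On $E^c$, all purchases between $\sigma^*$ and $\sigma$ are supplied by (A3). Optional stopping of the submartingale gives

$$
\mathbb E_a[X^*\mathbf 1_{E^c}]
\le\mathbb E_a[(\Phi_+(p_\sigma)-C_\sigma)\mathbf 1_{E^c}]
=\mathbb E_a[(X+\kappa_+B(p_\sigma,q_D^+))\mathbf 1_{E^c}].
$$

*Total loss.* Adding the two inequalities yields

$$
U_a^*-U_a\le\mathbb E_a\big[\kappa_-B(p_\sigma,q_D^-)\mathbf 1_E+\kappa_+B(p_\sigma,q_D^+)\mathbf 1_{E^c}\big].\tag{5}
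$$

If $\kappa_-=\kappa_+=\kappa$, Lemma 5 bounds this by $\kappa r^2/8$. In general, we drop the indicators. Since $p_\sigma$ has mean $q_d^+$ given $D=d$,

$$
\mathbb E_a[B(p_\sigma,q_d^-)\mid D=d]
=\mathbb E_a[B(p_\sigma,q_d^+)\mid D=d]+B(q_d^+,q_d^-).
$$

The right side of Equation 5 is therefore at most $(\kappa_-+\kappa_+)r^2/8+\Gamma$. Average over groups, take the supremum over reference policies, and let $r\downarrow\delta$. The claim about the single threshold follows from the last statement of Lemma 5. ∎

The assumption on base rates says that no group meets a standard of proof before it is examined. Within that range, the gap between base rates does not enter the bound. Neither does the number of groups. We may therefore take the groups to be all intersections of the protected attributes, and sufficiency then holds for every union of these intersections.

An unlimited supply of items is not essential, as the next statement shows (proof in Appendix C).

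**Corollary 7.** *If at most $N$ items may be bought per individual, the bounds on the price in Theorem 6 increase by $O(\theta^N)$ as $N\to\infty$, for some $\theta<1$.*

### 3.5 The Price of Other Fairness Criteria

Fix the groups and their shares. A *criterion* is any closed set $\mathcal F$ of tuples of confusion matrices, one matrix per group. Call a sequence of decision problems *fine-grained* if:

- $\tau$ and the base rates are fixed;
- (A1)–(A3) hold with $\delta\to0$ and $\kappa_-,\kappa_+\to\kappa\in(0,\infty)$;
- all base rates lie strictly between the standards $q_0,q_1$ belonging to $\kappa$.

**Theorem 8.** *The price of $\mathcal F$ tends to zero along every fine-grained sequence if and only if $\mathcal F$ contains every sufficient tuple with $0<FOR<\pi_a<PPV<1$ for all $a$.*

*If the base rates are not all equal, the prices of statistical parity, TPR parity, and FPR parity have a positive lower limit along every fine-grained sequence.*

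*Proof.* The "if" direction follows from Theorem 6.

For the converse, consider a fine-grained sequence. Let $M^\circ$ be the tuple with $FOR=q_0$, $PPV=q_1$, and selection rates

$$
\mu_a=\frac{\pi_a-q_0}{q_1-q_0}.\tag{6}
$$

We claim that $M^\circ\in\mathcal F$ whenever the price of $\mathcal F$ has lower limit zero.

Buy only items supplied by (A3), and stop as in Lemma 5 with $r=2\delta$. The submartingale property and Equation 3 give $U_a\ge\Phi_+(\pi_a)-\kappa_+\delta^2/2$. Together with Equation 4, this shows that the unconstrained optimum tends to $\sum_aw_a\Phi_\kappa(\pi_a)$.

If policies satisfying $\mathcal F$ approach this value along a subsequence, Equation 4 forces $\mathbb E_a[B(p,q_D^-)]\to0$ in every group. Since $B(p,q)\ge8(p-q)^2$, we get $\mathbb E_a|p-q_D|\to0$. As $\mathbb E_a[p]=\pi_a$, the confusion matrices converge to $M^\circ$. The claim follows because $\mathcal F$ is closed.

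Now take any sufficient tuple as in the statement. By Lemma 4, its FOR and PPV are the standards for some $(\tau,\kappa)$. Pass/fail tests of price $\kappa\delta\tanh(\delta/2)$ give a fine-grained sequence whose $M^\circ$ is this tuple. This proves the converse.

Finally, the selection rate, TPR, and FPR in $M^\circ$ are $\mu_a$, $q_1\mu_a/\pi_a$, and $(1-q_1)\mu_a/(1-\pi_a)$. Each is strictly increasing in $\pi_a$. For unequal base rates, $M^\circ$ violates all three parities. ∎

### 3.6 Optimal Policies for Repeatable Tests

Suppose that all groups share a finite menu of repeatable tests, with the same prices and the same distributions given $Y$. The results are independent given $Y$, and their log-likelihood ratios lie in $[-\delta,\delta]$.

The two divergences of a test with likelihood ratio $R$ are the expectations of $R\log R-R+1$ and $R-1-\log R$ given $Y=0$. Both functions vanish to second order at $R=1$, and their second derivatives have ratio $R$. The divergences thus differ by at most a factor $e^\delta$. We may take $\varepsilon\le\delta$, so Theorem 6 gives a price of $O(\delta^2)$.

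For continuous results, much more is true. Call the menu *$K$-regular*, for $K\ge1$, if each log-likelihood ratio has, given either label, a density that is at most $K/\delta$ everywhere and at least $1/(K\delta)$ on $[-\delta/K,\delta/K]$.

We use the standard solution of the unconstrained problem [1, 13, 20]. There are $0<q_0^*\le\tau\le q_1^*<1$ and a policy that is optimal for every prior. It rejects at scores up to $q_0^*$, selects at scores from $q_1^*$ on, and otherwise buys a test determined by the current score.

**Theorem 9.** *For every $K$ there is $\rho<1$ with the following property. Suppose that the menu is $K$-regular and that, for some integer $n\ge1$ and all $a$,*

$$
\ell(q_0^*)+3n\delta<\ell(\pi_a)<\ell(q_1^*)-3n\delta.
$$

*Under this unconstrained optimal policy, the PPVs of any two groups differ by at most $\delta\rho^n$, and so do their FORs. The price of exact sufficiency is at most $\delta\rho^n$.*

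*Proof.* We use the classical method of iterating a Harnack inequality. Put $x_d=\ell(q_d^*)$. For initial log-odds $x$, let $h(x)=\mathbb E[D]$ and $k(x)=\mathbb E[pD]$. On $(x_0,x_1)$, we have $h>0$, and the PPV is $k/h$. Both functions satisfy

$$
v(x)=\mathbb E[v(x+Z_x)],\qquad x_0<x<x_1,\tag{7}
$$

where the step $Z_x$ obeys the density bounds above. Define $y_j=x_1-3j\delta$ and $S_j=[y_j-\delta,y_j]$.

*Harnack inequality.* Let $1\le j\le n$, and let $v$ be a bounded solution of Equation 7 that is nonnegative on $(-\infty,y_{j-1}]$. We claim that

$$
v(x)\le H\,v(x')\quad\text{for all }x,x'\in S_j,\tag{8}
$$

where $H>1$ depends only on $K$. With $S'=[y_j-2\delta,y_j+\delta]$, the upper density bound gives $v(x)\le(K/\delta)\int_{S'}v$.

For a lower bound, let $b=\lceil4K\rceil$. Consider paths of $b$ steps from $x'$ to a point of $S'$ whose intermediate points lie within $\delta/(4K)$ of the linear interpolation. Each step has length at most $2\delta/b+\delta/(2K)\le\delta/K$. The paths stay in $[y_j-9\delta/4,\,y_j+5\delta/4]\subset(x_0,x_1)$, and $v\ge0$ within one step of this interval. Iterating Equation 7 and discarding all other paths gives

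$$
v(x')\ge(K\delta)^{-b}\Big(\frac\delta{2K}\Big)^{b-1}\int_{S'}v.
$$

This proves Equation 8 with $H=K^{b+1}(2K)^{b-1}$.

*Contraction.* For $1\le j\le n$, let $m_j$ and $M_j$ be the infimum and supremum of $k/h$ on $S_j$. A path that starts below $S_j$ must visit $S_j$ before it can end in selection. By the strong Markov property,

$$
m_jh\le k\le M_jh\quad\text{on }(-\infty,y_j].
$$

This also holds for $j=0$ with $m_0=q_1^*$ and $M_0=q_1^*+\delta/4$, since one step moves the score by at most $\delta/4$.

Applying Equation 8 to $k-m_{j-1}h$ and to $h$ gives $M_j-m_{j-1}\le H^2(m_j-m_{j-1})$. With $\rho=1-H^{-2}$, we obtain

$$
M_j-m_j\le\rho(M_j-m_{j-1})\le\rho(M_{j-1}-m_{j-1}).
$$

All groups start below $y_n$, so their PPVs lie in an interval of length at most $\delta\rho^n$. The argument for the FORs is symmetric. Lemma 11 in Appendix C, applied to the smallest PPV and the largest FOR, bounds the price. ∎

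## 4 Illustrative Examples

We use pass/fail tests, two groups of equal size, and $\tau=1/2$, so that $q_0=1-q_1$. For a confusion matrix $M$ with base rate $\pi$, define

$$
W_\kappa(M)=\mathbb E[D(Y-\tau)]-\kappa\big(\mathbb E[\varphi(\mathbb P[Y=1\mid D])]-\varphi(\pi)\big).
$$

By (A2) and Jensen's inequality, a policy with matrix $M$ has utility at most $W_\kappa(M)$. This is Wald's bound on the expected sample size [19]. Conversely, by Lemma 5, the supremum over such policies is at least $W_\kappa(M)-\kappa\delta^2/8$. For $q_0<\pi<q_1$, Equation 3 gives $\max_MW_\kappa(M)=\Phi_\kappa(\pi)$.

### 4.1 Tightness of the Bound

**Proposition 10.** *Both quadratic orders in Theorem 6 are necessary.*

*(a) For every fixed $\kappa=\kappa_-=\kappa_+$, there are problems with $\delta\to0$ in which sufficiency costs at least $(1-o(1))\kappa\delta^2/16$.*

*(b) For every fixed $\kappa_+$, there are problems in which the lower limit of the price as $\delta\to0$ is at least a positive constant times $\varepsilon^2$, for all small $\varepsilon$.*

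*Proof.* (a) Let $\ell(q_1)$ be an integer multiple of $\delta$, and give the groups initial log-odds $\pm\delta/4$. Their log-odds stay on the lattices $\pm\delta/4+\delta\mathbb Z$. Call $\mathbb E[B(p,q_D)]$ the loss of a policy. Stopping at the lattice points nearest to the standards attains equality in Equation 4. By Equation 1, its loss is $(1+o(1))\delta^2/32$.

Now consider sufficient policies with loss $O(\delta^2)$ and common values $m_d=\mathbb E[p\mid D=d]$. Jensen's inequality bounds the loss from below by $\sum_d\mathbb P[D=d]B(m_d,q_d)$. Neither decision can have vanishing probability, since the other value $m_d$ would then tend to $1/2$. Hence $m_d=q_d+O(\delta)$, and each pair of a group and a decision has probability $1/4+o(1)$.

Fix $d$ and use the coordinate $y=(p-q_d)/(\delta q_d(1-q_d))$. For bounded $y$, we have $B(p,q_d)=\frac{\delta^2}2(y^2+o(1))$. Up to $o(1)$, the lattice points adjacent to $q_d$ are $y=-\frac34,\frac14$ in one group and $y=-\frac14,\frac34$ in the other.

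By convexity, $B(\cdot,q_d)$ lies above the secant through these two points on the group's whole lattice. The two groups' conditional losses are therefore at least

$$
\frac{\delta^2}2\Big(\frac3{16}\mp\frac{y(m_d)}2+o(1)\Big).
$$

Sufficiency makes the linear terms cancel, so the loss is at least $(3-o(1))\delta^2/32$. Equation 4 proves (a).

(b) Let both base rates be $1/2$, and let the groups' prices of information be $\kappa_-$ and $\kappa_+$. Put

$$
G(\kappa)=\Phi_\kappa(1/2)=\max_q\{(q-1/2)/2-\kappa\varphi(q)\}.
$$

As $\delta\to0$, the unconstrained optimum tends to $(G(\kappa_-)+G(\kappa_+))/2$.

A sufficient policy either has the same confusion matrix in both groups, or makes $D$ independent of $Y$ and has $U\le0$. Since $W_\kappa$ is affine in $\kappa$, its utility is at most $G((\kappa_-+\kappa_+)/2)$. The maximizer $q_1$ satisfies $\varphi'(q_1)=1/(2\kappa)$, so $G''(\kappa)=1/(4\kappa^3\varphi''(q_1))>0$. The gap is thus of order $\varepsilon^2$. ∎

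One test costs $c\sim\kappa\delta^2/2$. The worst-case price of sufficiency for weak pass/fail tests therefore lies between one eighth and one quarter of a test.

### 4.2 Comparison of Fairness Criteria

Let the base rates be $0.3$ and $0.7$. Choose $\kappa=1/(2\varphi'(0.9))\approx0.0376$, so that the standards are $0.1$ and $0.9$. The group average of $W_\kappa$ has maximum $0.1466$.

This average is concave, and it is invariant under simultaneously exchanging groups, labels, and decisions. Separation and statistical parity therefore have symmetric maximizers:

- Under separation, $TPR=1-FPR=t$. The objective $(t-1/2)/2-\kappa\varphi(t)$ is largest at $t=0.9$, and the loss is $\kappa\varphi(0.7)\approx0.0128$.
- Under statistical parity, half of each group is selected and the predictive values are $\pi_a\pm x$. The best choice is $x\approx0.252$, and the loss is about $0.0591$.

The true prices differ from these losses by at most $\kappa\delta^2/8$, which gives Table 1. The unconstrained optimum uses roughly 17 tests per person in the first row and 71 in the second.

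**Table 1: Price of each criterion, in multiples of the price of one test.**

| Test accuracy | Sufficiency | Separation | Statistical parity |
|---|---|---|---|
| 60% | at most 0.26 | 3.9 to 4.5 | 19.0 to 19.7 |
| 55% | at most 0.26 | 16.6 to 17.2 | 77.9 to 78.5 |

## 5 Conclusions

The consequences of enforcing sufficiency depend on whether information is given or acquired. When it has a price, a rational decision maker does not pay for scores in order to scramble them. When it also comes in small pieces at a roughly uniform price, exact sufficiency costs little and is compatible with a single decision threshold. Only criteria implied by sufficiency share this vanishing cost.

These results have limits. If the data run out before most cases reach a standard of proof, or if information is much more expensive for one group, sufficiency can remain costly. Within-group fairness refers to the information actually acquired. A low price is also no moral justification: by Equation 6, selection rates differ by more than base rates do. Policymakers should therefore assess a fairness criterion together with the process by which individuals are examined.

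## A Proof of Lemma 4

Let $g=(\varphi')^{-1}$, a smooth increasing bijection from $\mathbb R$ to $(0,1)$. Matching slopes and intercepts shows that Equation 2 is equivalent to

$$
q_0=g(v),\qquad q_1=g(v+1/\kappa),\qquad \tau=\kappa\int_v^{v+1/\kappa}g(u)\,du
$$

for some $v$. The last expression increases from $0$ to $1$ with positive derivative in $v$. This proves existence, uniqueness, smoothness, and $q_0<\tau<q_1$. The same equations recover $(\tau,\kappa)$ from any pair.

Let $t=-\log\kappa$ and $s=\ell(q_1)-\ell(q_0)$. Differentiate $T_{q_1}(p)-T_{q_0}(p)=e^t(p-\tau)$ in $t$, using $\partial_qT_q(p)=\varphi''(q)(p-q)$, and then set $p=q_0$. This gives

$$
\frac{d\,\ell(q_1)}{dt}=\frac{q_1(1-q_1)}{q_1-q_0}\,B(q_0,q_1)>0.
$$

We have $e^s-1-s\le s(e^s-1)$ and $e^{-s}-1+s\le s(1-e^{-s})$. By Equation 1,

$$
B(q_0,q_1)\le s\,[q_0(e^s-1)+(1-q_0)(1-e^{-s})]=\frac{s(q_1-q_0)}{q_1(1-q_1)}.
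$$

Thus $0<d\ell(q_1)/dt\le s$, and by symmetry $-s\le d\ell(q_0)/dt<0$. In particular, $s$ increases with $t$.

From now on, let $s$ be its value at $\kappa_-$. Then $|\ell(q_d^+)-\ell(q_d^-)|\le\varepsilon s$. If $\varepsilon\le1/2$, Equation 1 and a comparison of power series give

$$
B(q_d^+,q_d^-)\le e^{\varepsilon s}-1-\varepsilon s\le4\varepsilon^2(e^{s/2}-1).
$$

Also, $1/\kappa_-=\varphi'(q_1^-)-\varphi'(q_0^-)\ge4\sinh(s/2)\ge2(e^{s/2}-1)$. Hence $\Gamma\le2\varepsilon^2$.

If $\varepsilon>1/2$, we use that $q_d^+$ lies between $\tau$ and $q_d^-$. Equation 3 and the convexity of $\Phi_-$ give

$$
\kappa_-B(q_d^+,q_d^-)\le\kappa_-B(\tau,q_d^-)=\Phi_-(\tau)
\le\frac{(\tau-q_0^-)(q_1^--\tau)}{q_1^--q_0^-}\le\frac14<2\varepsilon^2.\qquad∎
$$

## B Proof of Lemma 5

Put $x_d=\ell(q_d)$ and $\eta=r-\delta$. For parameters $b_0\in[x_0,x_0+r]$ and $b_1\in[x_1-r,x_1]$, draw independent uniform variables $\xi_0,\xi_1\in[0,\eta]$ and set

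$$
b_0'=\max(b_0-\xi_0,x_0),\qquad b_1'=\min(b_1+\xi_1,x_1).
$$

Stop at the first $n\ge0$ with $\ell(p_n)\ge b_1'$ or $\ell(p_n)\le b_0'$. Select if the first inequality holds, and reject otherwise. This happens no later than the exit from $(q_0,q_1)$. By (A1),

$$
\ell(p)\in[b_1,b_1+r]\ \text{ if }D=1,\qquad \ell(p)\in[b_0-r,b_0]\ \text{ if }D=0.\tag{9}
$$

This includes stopping at $n=0$, because $x_0<\ell(\pi_a)<x_1$.

*Exact predictive values.* Let $F_d(b_0,b_1)=\mathbb E_a[(p-q_d)\mathbf 1_{D=d}]$. Each $F_d$ is the average of a bounded measurable function over a translated square, so it is continuous. By Equation 9, $F_d\le0$ when $b_d$ is at the lower end of its range, and $F_d\ge0$ when it is at the upper end.

The Poincaré–Miranda theorem states that continuous functions on a rectangle with these signs have a common zero. At such a zero, $\pi_a=\mu q_1+(1-\mu)q_0$ for $\mu=\mathbb E_a[D]$. Hence $0<\mu<1$, and the conditional means are $q_0$ and $q_1$. Each interval in Equation 9 then contains $\ell(q_d)$, which proves the last claim of the lemma.

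*Concentration.* Condition on $D=d$. Write $q=q_d$ and $Z=\ell(p)-\ell(q)$, and let $\mathbb E^y$ denote expectation given also $Y=y$. This further conditioning reweights the distribution by $p/q$ for $y=1$ and by $(1-p)/(1-q)$ for $y=0$. Consequently, $\mathbb E^1[e^{-Z}]=\mathbb E^0[e^{Z}]=1$.

Hoeffding's lemma [12] states that $\log\mathbb E[e^X]\le\mathbb E[X]+r^2/8$ whenever $X$ lies in an interval of length $r$. It gives $\mathbb E^1[Z]\le r^2/8$ and $-\mathbb E^0[Z]\le r^2/8$. Since $p$ has mean $q$,

$$
\mathbb E[B(p,q)]=\mathbb E[(2p-1)Z]=q\,\mathbb E^1[Z]-(1-q)\,\mathbb E^0[Z]\le r^2/8.\qquad∎
$$

## C Restoring Exact Sufficiency

The following repair uses the shape of the attainable PPV–FOR region described in [3, 4].

**Lemma 11.** *Suppose that $Q\le\tau\le P$ and that, in every group,*

$$
Q-\eta\le FOR_a\le Q<\pi_a<P\le PPV_a\le P+\eta.
$$

*Randomizing the decisions yields a sufficient policy and loses at most $\eta$ in utility.*

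*Proof.* Fix a group. Put $\mu=(\pi_a-Q)/(P-Q)$ and $\lambda(x)=(x-FOR_a)/(PPV_a-FOR_a)$. Form a selected class of mass $\mu$ and a rejected class of mass $1-\mu$, in which previously selected individuals have shares $\lambda(P)$ and $\lambda(Q)$. This is feasible because $\mu\lambda(P)+(1-\mu)\lambda(Q)=\lambda(\pi_a)$ is the previous selection rate. The new PPV and FOR are $P$ and $Q$.

Payments are unchanged. As a function of the predictive values, the gain is $(\pi_a-Q)(P-\tau)/(P-Q)$. Its partial derivatives have absolute values $\mu(\tau-Q)/(P-Q)$ and $(1-\mu)(P-\tau)/(P-Q)$. Their sum is at most one along the segment from the old values to the new ones. ∎

*Proof of Corollary 7.* First improve the reference policy by stopping and rejecting as soon as its conditional expected gain, net of future payments, is negative. Gains are at most one, so its expected remaining payment is then at most one after every history.

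For the policy constructed in Theorem 6, the expected remaining payment is therefore always at most $R=1+\max\Phi_+$. Here the maximum is over scores within log-odds distance $\delta$ of $[q_0^+,q_1^+]$. By Markov's inequality, each block of $\lceil2R/c_{\min}\rceil$ purchases ends the process with conditional probability at least $1/2$. The probability of needing more than $N$ items is thus at most some $\eta=O(\theta^N)$ in every group.

Reject these individuals after $N$ items, which loses at most $\eta$. Let $\gamma>0$ be the smallest distance from $\tau$ or a base rate to $\{q_0^+,q_1^+\}$. Before this truncation, both decisions had probability at least $\gamma$ in every group. Each PPV and FOR therefore moves by at most $\eta/\gamma$.

Once $\eta<\gamma^2$, Lemma 11 applies with $Q=q_0^++\eta/\gamma$, $P=q_1^+-\eta/\gamma$, and tolerance $2\eta/\gamma$. The total additional loss is at most $3\eta/\gamma=O(\theta^N)$. ∎
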